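# The Limits of Weighted Banzhaf Values under Datum-Dependent Kronecker Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Yu (2023) proved that a weighted Banzhaf value is the most robust semi-value when the covariance of the utility noise is a Kronecker power of one $2\times2$ matrix. We determine how much of this survives when each of the $n$ data has its own matrix, subject to their conditions. For $n\ge4$, some weighted Banzhaf value remains optimal if and only if all the matrices prescribe the same weight. Every Beta Shapley value with parameters at least one uniquely minimizes the total variance for some such noise ($n$ must be even in our construction for the Shapley value). We then bound the loss of the best weighted Banzhaf value against the best probabilistic value. For non-negatively correlated noise, the worst case is a factor $\Theta(\sqrt n)$ in total variance. If the condition numbers are also polynomially bounded, it is $\frac n4\log n+O(n)$ in worst-case entropy. With negative correlations allowed, the tight factor in total variance is $\Theta(n)$, and the entropy loss can reach $(\frac12-o(1))n\log n$.

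## 1 Introduction

Value-based data valuation scores a training datum by averaging its marginal contributions to a utility function. Different averages give the Shapley value (Ghorbani and Zou 2019), the Beta Shapley values (Kwon and Zou 2022) and the Banzhaf value. Since training is random, one wants an average that transmits little noise. Wang and Jia (2023) showed that the Banzhaf value has the largest safety margin against unstructured perturbations. Li and Yu (2023) modeled the covariance of the noise as $\Sigma\otimes\cdots\otimes\Sigma$ and proved that a weighted Banzhaf value, with a weight read off from $\Sigma$, minimizes the worst-case entropy.

Later studies treat changes in the choice of utility (Diehl and Wilson 2025; Tamine et al. 2025) and the variance of the Shapley value on uncertain data (Jia and Pei 2026). To our knowledge, the theorem of Li and Yu remains the closest published result on choosing a semi-value under correlated noise.

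That theorem makes all data affect the noise identically, although data valuation is meant for data that differ. We remove this one assumption. Our contributions are as follows; see also Table 1.

1. For $n\ge4$, we characterize the noises for which a weighted Banzhaf value stays optimal (Theorem 1).
2. We use the zeros of Jacobi polynomials to build noises for which Beta Shapley values exactly minimize the total variance (Theorem 2).
3. We prove lower bounds on the loss of every weighted Banzhaf value, however it is tuned. The upper bounds match for the total variance and, under non-negative correlations and moderate conditioning, for the entropy (Theorems 3 and 4).

**Table 1.** Largest loss of the best weighted Banzhaf value against the best probabilistic value under Assumption 1. The last column assumes condition numbers polynomial in $n$. All lower bounds are witnessed by semi-values.

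| Kronecker factors | Ratio of total variances | Difference of entropies |
|---|---|---|
| Identical (Li and Yu 2023) | $1$ | $0$ |
| Datum-dependent, non-negative | $\Theta(\sqrt n)$ | $\frac n4\log n+O(n)$ |
| Datum-dependent, any sign | $\Theta(n)$ | between $(\frac12-o(1))n\log n$ and $O(n\log n)$ |

## 2 Background

### 2.1 Notations

The data are $[n]=\{1,\dots,n\}$, and $v:2^{[n]}\to\mathbb R$ is a random utility function. We put $m=n-1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2 Values

A vector $p\in\mathbb R^{\{0,\dots,m\}}$ for which the numbers $q_s=\binom msp_s$ sum to one defines a *signed value*
$$\phi_i(v;p)=\sum_{S\subseteq[n]\setminus i}p_{|S|}\,\big(v(S\cup i)-v(S)\big).$$
It is a *probabilistic value* if $p\ge0$. It is a *semi-value* if $p_s=\int t^s(1-t)^{m-s}\,\mathrm dP(t)$ for a distribution $P$ on $[0,1]$ (Dubey et al. 1981). The point mass $\delta_t$ gives the $t$-weighted Banzhaf value. The density proportional to $t^{\beta-1}(1-t)^{\alpha-1}$ gives Beta$(\alpha,\beta)$, and Beta$(1,1)$ is the Shapley value.

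### 2.3 Measures of Robustness

Let $\Psi_p=\operatorname{Cov}(\phi(v;p))$, and write $\Psi_t$ in the case of $\delta_t$. Over all noises with a given covariance, the largest entropy of $\phi(v;p)$ is
$$h(p)=\tfrac n2\log(2\pi e)+\tfrac12\log\det\Psi_p .$$
This is the criterion of Li and Yu. We also consider the *total variance* $\operatorname{tr}\Psi_p=\mathbb E\|\phi-\mathbb E\phi\|_2^2$, which they report in their experiments.

## 3 Main Work

**Assumption 1** (Datum-dependent Kronecker noise). *In the binary ordering of subsets, $\operatorname{Cov}(v)=\Sigma_n\otimes\cdots\otimes\Sigma_1$. Each $\Sigma_i=(\sigma^i_{kl})\in\mathbb R^{2\times2}$ is positive definite and satisfies $\sigma^i_{12}<\min(\sigma^i_{11},\sigma^i_{22})$.*

Index 1 stands for the absence of datum $i$, and index 2 for its presence. Identical factors give the setting of Li and Yu (2023, Theorem 1). Applied to $\Sigma_i$, their formula prescribes the weight
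$$w_i=\frac{\sigma^i_{11}-\sigma^i_{12}}{\sigma^i_{11}+\sigma^i_{22}-2\sigma^i_{12}}\in(0,1).$$
We call the noise *non-negative* if all $\sigma^i_{12}\ge0$, and *uncorrelated* if all $\sigma^i_{12}=0$. We write $\chi$ for the largest condition number of the $\Sigma_i$. Every noise below satisfies Assumption 1.

### 3.1 Exact Optimality

**Theorem 1.** *Let $n\ge4$. Some weighted Banzhaf value minimizes $h$ over all semi-values if and only if $w_1=\dots=w_n$. The same holds for the total variance.*

**Theorem 2.** *Let $\alpha,\beta\ge1$ and $n\ge2$, with $n$ even if $\alpha=\beta=1$. Let $p^*,q^*$ be the weights of* Beta$(\alpha,\beta)$. *There is an uncorrelated noise under which every signed value satisfies*
$$\frac{\operatorname{tr}\Psi_p}{\operatorname{tr}\Psi_{p^*}}=1+\sum_{s=0}^m\frac{(q_s-q_s^*)^2}{q_s^*}.$$
*In particular, $p^*$ is the unique minimizer. For every weighted Banzhaf value the ratio is at least $\sqrt n/(6B)$, where $B$ is the maximum of the Beta density.*

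### 3.2 The Loss of the Best Weighted Banzhaf Value

**Theorem 3** (Non-negative noise). *Let $n\ge3$.*

*(a) There is an uncorrelated noise with $\chi\le4n^2$ under which the Shapley value $p$ satisfies, for every $t\in[0,1]$,*
$$\operatorname{tr}\Psi_t\ge\frac{\sqrt n}{15}\operatorname{tr}\Psi_p,\qquad h(\delta_t)-h(p)\ge\frac n4\log n-\frac n2\log15 .$$

*(b) For every non-negative noise and every probabilistic value $p$,*
$$\min_t\operatorname{tr}\Psi_t\le C\sqrt n\operatorname{tr}\Psi_p,\qquad \min_th(\delta_t)-h(p)\le\frac n4\log n+C(n+\log\chi).$$

**Theorem 4** (Correlations of any sign). *Let $n\ge3$.*

*(a) There are a noise and a semi-value $p$ with $\min_t\operatorname{tr}\Psi_t\ge\frac n5\operatorname{tr}\Psi_p$. There are also a noise with $\chi\le2n^8$ and a semi-value $p$ with*
$$\min_th(\delta_t)-h(p)\ge\frac n2(\log n-\log\log n)-Cn .$$

*(b) For every noise and every signed value $p$,*
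$$\min_t\operatorname{tr}\Psi_t\le Cn\operatorname{tr}\Psi_p,\qquad \min_th(\delta_t)-h(p)\le n\log n+Cn\log(2\chi).$$

**Remark 1.** The upper bounds on total variance do not depend on $\chi$. A search over one weight therefore comes within $O(n)$ of the best signed value, even though signed weights can cancel noise.

**Remark 2.** Symmetry is essential for such a polynomial bound. The asymmetric weighted Banzhaf value (Marichal and Mathonet 2011) may include datum $i$ with probability $w_i$. Under the noise of Theorem 3(a), its total variance is $O(n^316^{-n})$, whereas that of every signed value is $\Omega(4^{-n})$; see Appendix C.1.

## 4 Conclusion

For $n\ge4$, the optimality theorem of Li and Yu extends to datum-dependent factors exactly when the factors agree on the weight. When they disagree, even the Shapley value can be more robust than all weighted Banzhaf values. The worst-case loss in total variance is $\Theta(\sqrt n)$ for non-negative noise and $\Theta(n)$ in general.

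## 5 Limitations

We do not determine the leading constant of the entropy loss under negative correlations. Theorem 2 concerns total variance only. The extremal noises are constructed, and we do not claim that training produces them. Monte Carlo error is not modeled.

## A Prerequisites

Rescaling a factor multiplies every $\Psi_p$ by the same number. We therefore assume $\sigma^i_{11}+\sigma^i_{22}-2\sigma^i_{12}=1$. With $a_i=\sqrt{\det\Sigma_i}$,
$$K_i(t,x):=(1-t,\,t)\,\Sigma_i\,(1-x,\,x)^\top=a_i^2+(t-w_i)(x-w_i).$$
Conversely, any $w_i\in(0,1)$ and $a_i>0$ define an admissible factor, with $\sigma^i_{12}=a_i^2-w_i(1-w_i)$. The two eigenvalues of $\Sigma_i$ enclose $\frac12$, so
$$1/(4\chi)\le a_i^2\le\chi/4.\tag{1}$$

For $r\in\mathbb C$, put $K_i(r)=a_i^2+|r-w_i|^2$. With one or two arguments, let $K_I=\prod_{i\in I}K_i$ and $K=K_{[n]}$. The subscripts $-i$ and $-ik$ stand for $[n]\setminus i$ and $[n]\setminus\{i,k\}$. Define
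$$\kappa_I=\min_{t\in[0,1]}K_I(t),\qquad\kappa=\kappa_{[n]},\qquad\tau=\min_{t\in[0,1]}\sum_iK_{-i}(t).$$
Projecting $r$ onto $[0,1]$ increases no $K_i(r)$, so these are also minima over $\mathbb C$.

Let $H_I$ be the space of multilinear polynomials in $(t_i)_{i\in I}$, with orthonormal basis
$$E_S=\prod_{i\in S}(t_i-w_i)\prod_{i\in I\setminus S}a_i,\qquad S\subseteq I.$$
The norm is multiplicative on products in disjoint variables. The multilinear extension $\bar v$ of $v$ (Owen 1972) has covariance kernel $\prod_iK_i(t_i,x_i)$. Hence its coefficients in the basis of $H_{[n]}$ are uncorrelated and have unit variance.

A signed value defines a linear functional $L$ on polynomials of degree at most $m$ by $L(t^s(1-t)^{m-s})=p_s$. It satisfies $L(1)=1$. We apply $L$ to a multilinear polynomial by first setting all variables equal to $t$. With $\Phi F=(L(\partial_iF))_{i\in[n]}$ we have $\phi(v;p)=\Phi\bar v$, and so
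$$\Psi_p=\Phi\Phi^*=\sum_{S\subseteq[n]}(\Phi E_S)(\Phi E_S)^\top.\tag{2}$$
For $|I|\le m$, the squared norm of $L$ on $H_I$ is $V_I=(L\otimes L)K_I$. This remains true with complex coefficients. The diagonal entries of $\Psi_p$ are the $V_{-i}$. In particular, $\tau=\min_t\operatorname{tr}\Psi_t$.

Let $\Psi(t,x)$ be the cross-covariance of the values $\delta_t$ and $\delta_x$. Differentiating the kernel gives
$$\Psi(t,x)_{ii}=K_{-i}(t,x),\qquad\Psi(t,x)_{ij}=(x-w_i)(t-w_j)K_{-ij}(t,x)\quad(i\ne j).\tag{3}$$
Put $g_i=(t-w_i)/K_i(t)$ and $b_i=a_i/K_i(t)$. Since $g_i^2+b_i^2=1/K_i(t)$,
$$\Psi_t=K(t)\big(\operatorname{diag}(b_i^2)+gg^\top\big),\qquad\det\Psi_t=K(t)^{n-2}\Big(1+\sum_i\frac{(t-w_i)^2}{a_i^2}\Big)\prod_ia_i^2.\tag{4}$$

For uncorrelated noise, $\Sigma_i=\operatorname{diag}(w_i,1-w_i)$, and therefore
$$\operatorname{tr}\Psi_p=\sum_sd_sp_s^2,\quad\text{where}\quad\sum_sd_sy^sz^{m-s}=(\partial_y+\partial_z)\prod_j\big((1-w_j)y+w_jz\big).\tag{5}$$

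## B Proofs for Theorems 1 and 2

### B.1 Proof for Theorem 1

Suppose that all $w_i$ equal $w$. The terms of (2) with $|S|\le1$ do not depend on $p$, and the other terms vanish for $\delta_w$. Thus $\Psi_p\succeq\Psi_w$, so $\delta_w$ is optimal for both criteria.

Conversely, let $\delta_t$ be optimal. Both $\det\Psi_t$ and $\operatorname{tr}\Psi_t$ decrease strictly on $[0,\min_i w_i]$ and increase strictly on $[\max_i w_i,1]$, so $t\in(0,1)$. We perturb $\delta_t$ to $(1-\varepsilon)\delta_t+\varepsilon\delta_{t+y}$ and show that $g=0$. Put $u_i=1+g_iy$, and let $U_I=\prod_{i\in I}u_i$.

**Entropy.** The derivative of $h$ at $\varepsilon=0$ is $f(y)-f(0)$, where $f(y)=\operatorname{tr}(\Psi_t^{-1}\Psi(t,t+y))$. Optimality gives $f'(0)=0$ and $f''(0)\ge0$. Since $(t+y-w_i)/K_i(t)=g_iu_i+b_i^2y$, Eq. (3) reads
$$\Psi(t,t+y)_{ij}=(\Psi_t)_{ij}U_{-j}+\mathbf 1_{i\ne j}\,K(t)\,y\,b_i^2g_jU_{-ij}.$$
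Let $Z=1+\sum_jg_j^2/b_j^2$ and $\theta_j=g_j^2/(b_j^2Z)$. By (4), the off-diagonal entries of $K(t)\Psi_t^{-1}$ are $-g_ig_j/(b_i^2b_j^2Z)$. Hence
$$f(y)=\sum_jU_{-j}-y\sum_{i\ne j}g_i\theta_jU_{-ij}.$$
Write $A=\sum g_j$, $G=\sum g_j^2$, $M=\sum\theta_j<1$, $\mu=\sum\theta_jg_j$ and $\nu=\sum\theta_jg_j^2$. Then $f'(0)=(n-1-M)A+\mu$, and
$$f''(0)=\sum_j(1-2\theta_j)\big[(A-g_j)^2-(G-g_j^2)\big]=(n-2-2M)(A^2-G)+4A\mu-4\nu.$$
The equation $f'(0)=0$ gives $A\mu\le0$ and $A^2\le\mu^2\le M\nu\le G$. For $n\ge4$ we obtain $f''(0)\le-4\nu$. This forces $\nu=0$, that is, $g=0$.

**Total variance.** Now $f(y)=\operatorname{tr}\Psi(t,t+y)/\operatorname{tr}\Psi_t$ has a local minimum at $0$. We have $f=\sum_j\lambda_jU_{-j}$ with positive $\lambda_j$ summing to one.

The polynomial $\sum_j\lambda_j\prod_{i\ne j}(z-g_i)$ has a root strictly between any two consecutive distinct values of the $g_i$. It also has a root of multiplicity $d-1$ at each value taken $d$ times. These are all its roots $\gamma_1,\dots,\gamma_m$, and $f=\prod_l(1+\gamma_ly)$.

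Since $f'(0)=0$, we get $f''(0)=-\sum_l\gamma_l^2$, so all $\gamma_l$ vanish. If the $g_i$ were not all equal, the description above would give two distinct roots, because $n\ge3$. So the $g_i$ have a common value. That value is a root, and hence is zero. ∎

### B.2 Proof for Theorem 2

Take uncorrelated noise and let $Q(t)=\prod_j(t-w_j)$. Setting $y=t$ and $z=t-1$ in (5) gives $Q'(t)=\sum_sd_st^s(t-1)^{m-s}$. Rodrigues' formula for Jacobi polynomials gives
$$P_m^{(\alpha-1,\beta-1)}(2t-1)\ \propto\ \sum_s\frac{\binom ms\,t^s(t-1)^{m-s}}{\Gamma(s+\beta)\Gamma(m-s+\alpha)}.\tag{6}$$
We have $p_s^*\propto\Gamma(s+\beta)\Gamma(m-s+\alpha)$. If $Q'$ is proportional to (6), then $d_s\propto\binom ms^2/q^*_s$. Thus $\operatorname{tr}\Psi_p\propto\sum_sq_s^2/q^*_s$, which is the claimed identity.

It remains to find an antiderivative of (6) with $n$ zeros in $(0,1)$. We use three facts from Szegő (1975, §§3.3, 4.21, 4.22):

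- $\frac{\mathrm d}{\mathrm dx}P_n^{(a,b)}=\frac{n+a+b+1}2P_{n-1}^{(a+1,b+1)}$.
- For $a,b>-1$, the zeros of $P_n^{(a,b)}$ are simple and lie in $(-1,1)$.
- $P_n^{(-1,b)}=\frac{n+b}{2n}(x-1)P_{n-1}^{(1,b)}$, and symmetrically for $b=-1$.

Up to a nonzero factor, $Q_0(t)=P_n^{(\alpha-2,\beta-2)}(2t-1)$ is therefore an antiderivative with $n$ simple zeros in $[0,1]$. It vanishes at $1$ exactly when $\alpha=1$, and at $0$ exactly when $\beta=1$.

If one endpoint is a zero, adding a small constant of the right sign moves that zero inside. If both are zeros and $n$ is even, then $Q_0'(0)$ and $Q_0'(1)$ have opposite signs, so one constant moves both inside. We take the resulting zeros as the $w_j$.

For $\delta_t$, the vector $q$ is binomial. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $3\sqrt n$ points, so $\sum_sq_s^2\ge1/(6\sqrt n)$. Since $q^*_s\le B/n$, the last claim follows. ∎

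## C Proofs for the Lower Bounds

### C.1 Proof for Theorem 3(a)

Take uncorrelated noise with $w_j=\sin^2\frac{(2j-1)\pi}{4n}$. Then $\min(w_j,1-w_j)\ge1/(4n^2)$, so $\chi\le4n^2$. Moreover,
$$\prod_j\big(w_jA^2+(1-w_j)B^2\big)=4^{-n}\big[(A+B)^{2n}+(A-B)^{2n}\big],\tag{7}$$
since the two forms have the same zeros and agree at $A=B=1$.

Eq. (7) gives $K(t)\ge4^{-n}$ and $\prod_ja_j^2=\prod_jw_j(1-w_j)=4\cdot16^{-n}$. By (4) and the AM–GM inequality,
$$\tfrac1n\operatorname{tr}\Psi_t\ge(\det\Psi_t)^{1/n}\ge4^{-n}.\tag{8}$$
By (5) and (7),
$$d_s=2\cdot4^{-n}\Big[(s+1)\tbinom{2n}{2s+2}+(n-s)\tbinom{2n}{2s}\Big]=2n\,4^{-n}\tbinom{2n}{2s+1}.$$
Let $f(s)=(2s+1)!/(s!)^2$. Induction gives $f(s)\ge4^s\sqrt{s+1}$. The Shapley value has $p_s=1/(n\binom ms)$, and $\binom{2n}n\le4^n/\sqrt{\pi n}$. Therefore
$$(\det\Psi_p)^{1/n}\le\frac{\operatorname{tr}\Psi_p}n=\frac{2\binom{2n}n}{4^n}\sum_{s=0}^m\frac1{f(s)f(m-s)}\le\frac{8\cdot4^{-n}}{\sqrt{\pi n}}\sum_{k=1}^n\frac1{\sqrt{k(n+1-k)}}.$$
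By convexity, the last sum is at most $\int_0^{n+1}\mathrm dx/\sqrt{x(n+1-x)}=\pi$. Since $8\sqrt\pi<15$, comparison with (8) proves both claims. ∎

For Remark 2, the asymmetric value is $\nabla\bar v(w_1,\dots,w_n)$. Its total variance is $\sum_i\prod_{j\ne i}a_j^2=O(n^316^{-n})$. The bound for signed values follows from (8) and Theorem 4(b).

### C.2 Proof for Theorem 4(a)

Let $2\le k\le n$, and let $x_1,\dots,x_k$ be the zeros of the Chebyshev polynomial $T_k$. Set
$$(w_j,a_j)=\big(\tfrac{1-x_j}2,\ \varepsilon\big)\ \text{ for }j\le k,\qquad(w_j,a_j)=\big(\tfrac12,\ \sqrt n\big)\ \text{ for }j>k.$$
Let $p$ be the semi-value of $P=\sum_{j\le k}\lambda_j\delta_{w_j}$, where the numbers $\lambda_j=2(1-x_j^2)/k$ sum to one.

Put $x=1-2t$ and $Q(t)=\prod_{j\le k}(t-w_j)=\gamma T_k(x)$, where $|\gamma|=2^{1-2k}$. Let $Q_j=Q/(t-w_j)$ and $\rho=2\gamma^2k^2\le1$. On $[-1,1]$ we have $|T_k|\le1$ and $|T_k'|\le k^2$. The differential equations for $T_k$ then give, for $t\in[0,1]$,
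$$\sum_jQ_j(t)^2=Q'^2-QQ''=4\gamma^2\,\frac{k^2-xT_kT_k'}{1-x^2}\ge\rho.\tag{9}$$
In particular, $Q_j(w_j)^2=2\rho/(1-x_j^2)$, and so
$$\sum_j\lambda_j^2Q_j(w_j)^2=4\rho/k.\tag{10}$$

**Total variance.** Take $k=n$. By (9), $\operatorname{tr}\Psi_t\ge\rho$ for all $t$. As $\varepsilon\to0$, Eq. (10) gives $\operatorname{tr}\Psi_p\to\sum_j(\int Q_j\,\mathrm dP)^2=4\rho/n$. A small $\varepsilon$ proves the claim.

**Entropy.** Take $k=\lfloor n/\log n\rfloor$ and $\varepsilon=n^{-4}$. Each condition number is at most $(1+2a_j^2)^2/a_j^2\le2n^8$. By (9), $K(t)\ge\kappa_0:=n^{n-k}\varepsilon^2\rho$. Thus (4) gives
$$\det\Psi_t\ge\kappa_0^{n-2}\varepsilon^{2k}n^{n-k}.$$

The nodes $w_1,\dots,w_k$ are at least $k^{-2}$ apart. Hence $K(w_j)\le4n^{n-k}\varepsilon^2Q_j(w_j)^2$, and (10) yields $\sum_j\lambda_j^2K(w_j)\le16\kappa_0/k$. We now bound $V_{-i}=\sum_{j,l}\lambda_j\lambda_lK_{-i}(w_j,w_l)$.

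For $i\le k$, Cauchy–Schwarz and $K_i\ge\varepsilon^2$ give $V_{-i}\le16\kappa_0/\varepsilon^2$.

For $i>k$ and $j\ne l$, the $j$-th factor satisfies $K_j(w_j,w_l)=\varepsilon^2\le n^{-2}\sqrt{K_j(w_j)K_j(w_l)}$. Cauchy–Schwarz on the remaining factors gives
$$|K_{-i}(w_j,w_l)|\le n^{-2}\sqrt{K_{-i}(w_j)K_{-i}(w_l)}.$$
Therefore $V_{-i}\le2\sum_j\lambda_j^2K_{-i}(w_j)\le32\kappa_0/(nk)$.

Hadamard's inequality $\det\Psi_p\le\prod_iV_{-i}$ now yields
$$\frac{\det\Psi_t}{\det\Psi_p}\ge32^{-n}\varepsilon^{4k-4}\rho^{-2}k^{n-k}\ge32^{-n}n^{-17k}k^n.$$
Taking half the logarithm finishes the proof. ∎

## D Proofs for the Upper Bounds

### D.1 Interpolation at Random Nodes

For $r\in\mathbb C$, define
$$u_i(t_i;r)=\frac{a_i^2+(t_i-w_i)\overline{(r-w_i)}}{K_i(r)},\qquad\omega_i(\mathrm dr)=\frac{a_i^2}{\pi K_i(r)^2}\,\mathrm d^2r.$$
Then $\|u_i\|=K_i(r)^{-1/2}$ in $H_{\{i\}}$, and $\omega_i$ is a probability measure on $\mathbb C$. The next identity is a weighted Cauchy–Pompeiu formula of the type studied by Berndtsson and Andersson (1982). We give a direct probabilistic proof.

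**Lemma 1.** *For every non-empty $I\subseteq[n]$ and every $t$,*
$$\sum_{j\in I}\int\prod_{i\in I\setminus j}u_i(t;r)\,\omega_j(\mathrm dr)=1.\tag{11}$$
*Consequently, some real $G\in H_I$ satisfies $G(t,\dots,t)\equiv1$ and $\|G\|^2\le4n^2/\kappa_I$. If $|I|\le m$, every signed value has $V_I\ge\kappa_I/(4n^2)$.*

*Proof.* Draw independent nodes $r_i\sim\omega_i$. Lagrange interpolation of the constant $1$ gives, almost surely,
$$\sum_{j\in I}\prod_{i\in I\setminus j}\Big(1+\frac{t-r_j}{r_j-r_i}\Big)=1.$$
In the $j$-th term, condition on $r_j=r$. The factors become independent. Their absolute means are bounded uniformly in $r$, because $\mathbb E|r-r_i|^{-1}=O(1/(1+|r|))$ for a fixed noise.

The mean of $1/(r-r_i)$ over a circle centered at $w_i$ is $1/(r-w_i)$ if $r$ lies outside the circle, and $0$ if it lies inside. The disc of radius $|r-w_i|$ has mass $|r-w_i|^2/K_i(r)$. Hence $\mathbb E(r-r_i)^{-1}=\overline{(r-w_i)}/K_i(r)$, and the $i$-th factor has mean $u_i(t;r)$. This proves (11).

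Replace $t$ by $t_i$ in the $i$-th factor of (11), and let $G$ be the real part of the result. The constant $1$ has norm $1/a_j$ in $H_{\{j\}}$, so
$$\|G\|\le\kappa_I^{-1/2}\sum_{j\in I}\int\frac{\sqrt{K_j(r)}}{a_j}\,\omega_j(\mathrm dr)=2|I|\,\kappa_I^{-1/2}.$$
Finally, $1=L(G)^2\le V_I\|G\|^2$. ∎

### D.2 Total Variance in Theorem 4(b)

Apply $L$ to (11) with $I=[n]$. With $J_j=\int K_{-j}(r)^{-1/2}\omega_j(\mathrm dr)$, we obtain
$$1\le\Big(\sum_j\sqrt{V_{-j}}\,J_j\Big)^2\le\operatorname{tr}\Psi_p\sum_jJ_j^2.$$
It suffices to prove $J_j\le C/\sqrt\tau$.

Fix $j$. For real $x$, put $D_i=\sqrt{K_i(x)}$ for $i\in[n]$, and add a duplicate $D_0=D_j$. Let $D\le D'$ be the two smallest entries of $(D_0,\dots,D_n)$. Since $K_i(x+\mathrm iy)=D_i^2+y^2$,
$$J_j\le\frac1\pi\int_{\mathbb R}\frac{a_j^2}{D_j^3\sqrt{K(x)}}\int_{\mathbb R}\prod_{i=0}^n\Big(1+\frac{y^2}{D_i^2}\Big)^{-1/2}\mathrm dy\,\mathrm dx.$$

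**The inner integral.** Split the numbers $D_0^{-2},\dots,D_n^{-2}$ into two groups with sums $A\ge B$, so that $A-B$ is minimal. If $A>2B$, the first group is a singleton, since otherwise moving its smallest member would reduce the difference. Hence $A/B\le2(D'/D)^2$ in all cases. Also,
$$\prod_{i=0}^n(1+y^2/D_i^2)\ge(1+Ay^2)(1+By^2)\ge(1+\sqrt{AB}\,y^2)^2.$$
The inner integral is therefore at most $\pi A^{-1/2}(A/B)^{1/4}$. Since $2AK(x)\ge\sum_{i\in[n]}K_{-i}(x)\ge\tau$,
$$J_j\le\frac2{\sqrt\tau}\int_{\mathbb R}\frac{a_j^2}{D_j^3}\sqrt{\frac{D'}D}\,\mathrm dx.\tag{12}$$

**The outer integral.** Let $R\ge a_j$. The differences $D_i^2-D_l^2$ are affine in $x$. We can thus cut $[w_j-R,w_j+R]$ into finitely many intervals, on each of which $D=D_i$ for a fixed $i\in[n]$, with different indices on adjacent intervals.

On a piece of length $\ell$ we have $D'\le D+2\ell$. Indeed, if there are several pieces, then $D'=D$ at a shared endpoint and both functions are 1-Lipschitz. If there is only one piece, then $D'\le D_j\le2R=\ell$.

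On that piece, $\sqrt{D'/D}\le1+\sqrt{2\ell/|x-w_i|}$, whose integral is at most $5\ell$. Summing over the pieces gives
$$\int_{|x-w_j|\le R}\sqrt{D'/D}\,\mathrm dx\le10R.$$
Take $R=2^la_j$ for $l\ge0$. On the $l$-th dyadic shell, $a_j^2/D_j^3\le8^{1-l}/a_j$. The integral in (12) is thus at most $80\sum_{l\ge0}4^{-l}$. ∎

### D.3 Total Variance in Theorem 3(b)

The following lemma compares coefficients with values by exponential tilting, in the spirit of capacity inequalities (Gurvits 2008). Its first case is the total variance bound of Theorem 3(b).

**Lemma 2.** *Let the noise be non-negative and $n\ge3$. Let $\Lambda(p)$ be either $\sum_iV_{-i}$ or $\big(\prod_{i=1}^mV_{-i,i+1}\big)^{1/m}$, and put $\Lambda_0=\min_t\Lambda(\delta_t)$. Then every probabilistic value satisfies $\Lambda(p)\ge c\Lambda_0/\sqrt n$.*

*Proof.* Extend $L$, $V_I$ and $\Lambda$ to all $p\ge0$, without normalization. Each $V_I$ is a quadratic form in $p$ with non-negative coefficients, so it is superadditive. The geometric mean is monotone and superadditive. Hence
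$$\Lambda(p+p')\ge\Lambda(p)+\Lambda(p').\tag{13}$$

**Step 1: test polynomials.** For $t\in(0,1)$, non-negativity gives $\pi_i:=tK_i(1,t)/K_i(t)\in(0,1)$, and
$$u_i(x;t)=\frac{\pi_i}t\,x+\frac{1-\pi_i}{1-t}\,(1-x).$$
Let $X_i\sim\operatorname{Bernoulli}(\pi_i)$ be independent, and put $X=\sum_iX_i$. Write $b_N(l)=\binom Nlt^l(1-t)^{N-l}$. Then
$$\theta_i:=L\Big(\prod_{j\ne i}u_j\Big)=\sum_lq_l\,\frac{\Pr(X-X_i=l)}{b_m(l)},\qquad V_{-i}\ge\theta_i^2K_{-i}(t).$$
Both coefficients of $u_k$ are at most $\eta_k=\pi_k/t+(1-\pi_k)/(1-t)$. Replacing $u_k$ by $1=x+(1-x)$ and using $p\ge0$ gives $V_{-ik}\ge(\theta_i/\eta_k)^2K_{-ik}(t)$. By the AM–GM inequality, both choices of $\Lambda$ satisfy
$$\Lambda(p)\ge\Lambda_0\Big(\frac{\min_i\theta_i}\eta\Big)^2,\qquad\eta=\frac1m\Big(\frac{\mathbb EX}t+\frac{n-\mathbb EX}{1-t}\Big)\ge1.\tag{14}$$

**Step 2: a window around each size.** A sum of independent Bernoulli variables has a log-concave law, and each of its modes is within $1$ of its mean (Darroch 1964).

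Put $\ell_s=\sqrt{\min(s+1,n-s)}$, and fix $1\le s\le m-1$. All $\pi_i$ tend to $0$ as $t\to0$ and to $1$ as $t\to1$. We can therefore choose $t$ with
$$\Pr(X=s)=\Pr(X=s+1)=:M.$$
Both points are modes, so $s\le\mathbb EX\le s+1$ and $\operatorname{Var}X\le\ell_s^2$. Chebyshev's inequality gives $M\ge c/\ell_s$.

Let $W_s$ be the set of $l$ for which $\Pr(X=l)$ and $\Pr(X=l+1)$ are both at least $M/2$. It is an integer interval $[s-A,s+B]$ containing $s$. Log-concavity gives $\Pr(X=s-j(A+1))\le2^{-j}M$ for $j\ge0$, so $\Pr(X\le s)\le2M(A+1)$. Likewise, $\Pr(X>s)\le2M(B+1)$. Consequently,
$$\frac1{4M}\le|W_s|\le\frac2M\le C\ell_s.\tag{15}$$
For $l\in W_s$, the ratios $(l+1)/(s+1)$, $(n-l)/(n-s)$ and $\ell_l/\ell_s$ therefore lie in $[c,C]$.

**Step 3: values supported in a window.** Let $l\in W_s$ with $1\le l\le m-1$. Since $X-X_i$ is unimodal, its mass at $l$ is at least its mass at one of $l\pm1$. Hence
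$$\Pr(X-X_i=l)\ge\min\{\Pr(X=l),\Pr(X=l+1)\}\ge M/2.$$
Stirling's formula gives $b_N(j)\le C/\sqrt{1+\min(j,N-j)}$, uniformly in $t$. Therefore
$$\eta\,b_m(l)\le\frac{s+1}l\,b_{m-1}(l-1)+\frac{n-s}{m-l}\,b_{m-1}(l)\le\frac C{\ell_s}.$$
Put $\gamma_s=\sum_{l\in W_s}1/\ell_l$. By (15), $(M\ell_s)^{-2}\le C(M\ell_s)^{-1}\le C\gamma_s$. If $p$ is supported in $W_s\cap[1,m-1]$, then (14) gives
$$\Lambda(p)\ge c\Lambda_0(M\ell_s)^2\Big(\sum_lq_l\Big)^2\ge\frac{c\Lambda_0}{\gamma_s}\Big(\sum_lq_l\Big)^2.\tag{16}$$

**Step 4: summation.** Choose a minimal family of windows covering $\{1,\dots,m-1\}$. No integer belongs to three of them, so their $\gamma_s$ sum to at most $2\sum_l1/\ell_l\le8\sqrt n$.

Split a probabilistic value $p$ into pieces supported in these sets $W_s\cap[1,m-1]$, and two pieces supported at $0$ and $m$. The last two are multiples of the values $\delta_0$ and $\delta_1$. They satisfy the final bound of (16) with $1$ in place of $\gamma_s$. The masses of all pieces sum to one. Now (13), (16) and Cauchy–Schwarz give $\Lambda(p)\ge c\Lambda_0/(8\sqrt n+2)$. ∎

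### D.4 Entropy in Theorems 3(b) and 4(b)

Fix any ordering of the data, and put $\Delta_i=a_i^2+a_{i+1}^2+(w_i-w_{i+1})^2$.

**Lemma 3.** *For $n\ge3$, every signed value satisfies*
$$\det\Psi_p\ge\frac{\kappa}{4n^2(1+a_1^2)}\prod_{i=1}^m\frac{a_i^2a_{i+1}^2}{\Delta_i}\,V_{-i,i+1}.$$

*Proof.* For $i\le m$, choose a unit vector $G_i\in H_{-i,i+1}$ with $L(G_i)=\sqrt{V_{-i,i+1}}$. Put $F_i=(t_i-t_{i+1})G_i$. With $e_i$ the standard basis vectors,
$$\Phi F_i=\sqrt{V_{-i,i+1}}\,(e_i-e_{i+1}),\qquad\|F_i\|^2=\frac{\Delta_i}{a_i^2a_{i+1}^2}.$$
Take $G\in H_{-1}$ from Lemma 1, and put $F_n=(t_1-w_1)G$. Then $\|F_n\|^2\le4n^2/\kappa_{-1}\le4n^2(1+a_1^2)/\kappa$. Since $F_n(t,\dots,t)=t-w_1$, the entries of $\Phi F_n$ sum to one. By (2), Cauchy–Binet and Hadamard's inequality,
$$\prod_{i=1}^mV_{-i,i+1}=\det[\Phi F_1,\dots,\Phi F_n]^2\le\det\Psi_p\prod_{i=1}^n\|F_i\|^2.\qquad∎$$

Evaluating (4) at a minimizer of $K$ and using (1) gives $\min_t\det\Psi_t\le(1+4n\chi)\kappa^{n-2}\prod_ia_i^2$. Lemma 3 then yields
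$$\frac{\min_t\det\Psi_t}{\det\Psi_p}\le(n\chi)^C\cdot\frac{\kappa^{n-3}}{\prod_{i=1}^mV_{-i,i+1}}\cdot\prod_{i=1}^m\frac{\Delta_i}{a_ia_{i+1}}.\tag{17}$$
By (1), every factor in the last product is at most $6\chi$.

**Any sign.** Lemma 1 gives $V_{-i,i+1}\ge\kappa/(4n^2(1+\chi)^2)$, and (1) gives $\kappa\ge(4\chi)^{-n}$. So (17) is at most $n^{2n}(2\chi)^{Cn}$. Taking half the logarithm completes Theorem 4(b).

**Non-negative noise.** We have $\prod_{i=1}^mK_{-i,i+1}(t)=K(t)^{n-3}K_1(t)K_n(t)$. Lemma 2 therefore gives
$$\prod_{i=1}^mV_{-i,i+1}\ge(c/\sqrt n)^m\kappa^{n-3}a_1^2a_n^2.$$
Order the data with $w_i\le\frac12$ first, and sort each of the two groups by $a_i$. Non-negativity means $a_i^2\ge w_i(1-w_i)$, so $a_i\ge\min(w_i,1-w_i)$. For neighbors in the same group, this gives $|w_i-w_{i+1}|\le a_{i+1}$, and hence
$$\frac{\Delta_i}{a_ia_{i+1}}\le\frac{3a_{i+1}}{a_i}.$$
These ratios telescope within each group, and at most one pair joins the two groups. By (1), the last product in (17) is at most $6\cdot3^n\chi^3$. Thus (17) is at most $(C\sqrt n)^n\chi^C$. Taking half the logarithm completes Theorem 3(b). ∎
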